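# A Sharp Computational Threshold for Anomaly Detection with Missing Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Anomalies in incomplete data can be detected by imputing the missing values first, or by working directly with the incomplete record. We determine when each strategy can be efficient. The anomaly score is a sum of bounded local terms on a dependency graph with $m$ features and maximum degree $\Delta$, and each feature is missing independently with probability $r$. For $r<1/(\Delta-1)$, a polynomial-time "impute-then-detect" method matches the best detector that never raises a false alarm. We prove that this threshold is sharp, assuming that learning parity with noise is hard. At every larger missing rate, efficient imputation can inflate the score of normal data by $m^{1-\varepsilon}$. Moreover, anomalies with score margin $m^{1/2-\varepsilon}$ can be almost perfectly identifiable from the observed values while every efficient detector has AUROC $1/2+o(1)$. The exponent $1/2$ is also sharp, because a direct detector handles all larger exponents. Under an exponential hardness assumption for sparse noisy parity, the same threshold separates polynomial from fully exponential cost of imputation in Markov random fields with bounded interactions.

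## 1 Introduction

Missing values are common in the applications of anomaly detection, and the usual response is to fill them in and run a detector designed for complete data. Xiao and Fan [2024] showed experimentally that this "impute-then-detect" strategy suffers from imputation bias. They proposed ImAD, an end-to-end network trained with generated pseudo-abnormal samples. Their generalization bounds are informative once a network with small training loss has been found. Two more basic questions remain. Is the two-stage strategy inherently weaker than direct detection? And if the observed values reveal an anomaly, must some network of reasonable size be able to detect it?

Both questions are computational. With unlimited time, one can search all completions of a record and decide whether any of them is normal. We answer the questions for scores with bounded-degree dependencies, for which detection on complete data takes linear time. The answer depends on the missing rate $r$ and on the margin $m^\gamma$ by which abnormal scores exceed normal ones.

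Table 1: What efficient methods can achieve in the worst case over scores of degree $\Delta$. The negative entries assume the hardness of learning parity with noise (LPN).

| | $0<\gamma<1/2$ | $1/2<\gamma<1$ |
|---|---|---|
| $r<\frac1{\Delta-1}$ | Impute-then-detect matches exhaustive search | Impute-then-detect matches exhaustive search |
| $r>\frac1{\Delta-1}$ | All detectors are at chance, although exhaustive search succeeds | Direct detection succeeds, and impute-then-detect fails |

The positive entries of Table 1 follow from standard ideas. Our contributions are the matching lower bounds.

- We separate direct detection from impute-then-detect at every missing rate above $1/(\Delta-1)$.
- At the same rates, we construct identifiable anomalies that no polynomial-size network detects, however it is trained. For low-degree polynomials, the lower bound is unconditional.
- We show that the threshold governs conditional sampling even in strictly positive, efficiently samplable Markov random fields with interactions of constant strength.

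## 2 Related Work

**Learning and detection with missing values.** Zemicheal and Dietterich [2019] and Xiao and Fan [2024] compare strategies for anomaly detection on incomplete data. Le Morvan et al. [2021] show that almost every imputation permits Bayes-optimal prediction if the second stage is unrestricted. Hamilton et al. [2017] learn the structure of bounded-degree Markov random fields at any fixed missing rate. The closest precedent for our threshold is Chandrasekher et al. [2020], who use the condition $r(\Delta-1)<1$ to impute locally in Gaussian graphical models. We show that this sufficient condition cannot be improved for discrete models.

**Hardness of inference.** Inference is NP-hard with worst-case evidence [Cooper, 1990], and unconditional sampling has a sharp transition in the model parameters [Sly, 2010]. Gupta et al. [2024] prove that posterior sampling can be hard when unconditional sampling is easy, using measurements chosen together with the distribution. Reichman and Shinkar [2015] study NP-hard instances after random deletions. Browne et al. [2008] find a percolation transition in the computational power of quantum resource states, where the computation is adapted to the known holes. In our setting the model is fixed before the mask, and the observed values disclose a constant fraction of the solution being sought.

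**Leakage-resilient computation.** Random missingness resembles the random probing model of cryptography [Ishai et al., 2003, Ananth et al., 2018]. We need an encoding that works all the way to the percolation threshold. We use parity flows, whose privacy on connected components underlies the protocol of Chaum [1988], and the sprinkling method for expanders [Alon et al., 2004]. Our pseudorandomness lemma follows Impagliazzo and Naor [1996] and Fischer and Stern [1996].

## 3 Main Results

### 3.1 Problem Formulation and Motivation

Let $G=(V,E)$ have $m$ vertices and maximum degree at most $\Delta$, where $\Delta\ge3$. A *record* is a vector $x\in\Sigma^V$ over a fixed finite alphabet. A *local score* is a function
$$H(x)=\sum_{K\text{ a clique of }G}h_K(x_K),\qquad 0\le h_K\le1,$$
given by tables of rational numbers. It is *pairwise* if only vertices and edges contribute. Up to scaling and shifting, local scores include the negative log-likelihoods of Markov random fields with bounded interactions. They also include squared embedding norms $\|f(x)\|^2$ when $f$ has bounded outputs and sparse dependencies.

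Given a threshold $\tau$ and an exponent $\gamma\in(0,1)$, a record is *normal* if $H(x)\le\tau$ and *abnormal* if $H(x)\ge\tau+m^\gamma$. The missing set $U\subseteq V$ contains each vertex independently with probability $r\in(0,1)$, independently of $x$. The incomplete record $\breve x$ equals $x$ outside $U$ and equals a symbol $*$ on $U$. Put
$$r_c=\frac1{\Delta-1},\qquad H^*(\breve x)=\min\{H(x'):x'\text{ is a completion of }\breve x\}.$$

The *exhaustive detector* flags $\breve x$ when $H^*(\breve x)>\tau$. It has the highest recall among detectors that never raise a false alarm, because every other $\breve x$ arises from some normal record with positive probability.

An *impute-then-detect* method computes a completion and passes it to a detector that is correct on complete normal and abnormal records. A *direct* detector is any function of $\breve x$. Our lower bounds concern randomized circuits that may depend arbitrarily on $H$ and on the data distributions. They therefore cover finite-precision networks trained for any length of time, with real or generated anomalies.

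Three obstacles stand in the way of a sharp lower bound.

- The score is fixed before $U$ is drawn, so a hard problem cannot simply be placed on the missing features.
- Just above $r_c$, only a small fraction of the features belong to large missing components.
- An anomaly cannot hide by breaking a local rule, since the broken rule is fully observed with constant probability.

### 3.2 Two Efficient Detectors

*Cluster imputation* finds the connected components of $G[U]$ and minimizes $H$ over each by enumeration. Components with more than $C\log m$ vertices, for a suitable constant $C$, are filled arbitrarily. The completed record is flagged if its score exceeds $\tau$.

The *reweighted detector* imputes nothing. It computes the estimator of Horvitz and Thompson [1952],
$$\widehat H(\breve x)=\sum_{K:\,K\cap U=\emptyset}(1-r)^{-|K|}h_K(x_K),$$
and flags the record if $\widehat H>\tau+m^\gamma/2$.

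### 3.3 Framework of the Hard Instances

We first group features into cells whose missing parts are reliably connected. The following proposition is proved in Appendix A.

**Proposition 3.1.** *Fix $\Delta\ge3$, $r\in(r_c,1)$ and $d\ge1$. There are $\theta\in(0,1/4]$ and $c>0$ such that the following hold for every large even $b$ and every graph $F$ of maximum degree at most $d$.*

*(a) There is a graph $G$ of maximum degree at most $\Delta$, partitioned into connected cells $V_p$, $p\in F$, of a common size $B\in[b,2b]$. Two cells are joined by an edge exactly when they are adjacent in $F$.*

*(b) Jointly with $U$, one can define cores $T_p\subseteq U\cap V_p$, each empty or of size $\lceil\theta B\rceil$, so that the pairs $(U\cap V_p,T_p)$ are independent.*

*(c) Call an edge $pp'$ of $F$ open if $T_p$ and $T_{p'}$ are nonempty and their union lies in one component of $G[U\cap(V_p\cup V_{p'})]$. Each edge is open with probability at least $1-e^{-cb}$.*

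We then represent a bit by the parity of shares spread over a cell. A linear equation among such bits is enforced by local conservation rules for a flow modulo 2. The equation holds whatever the mask is, but shares and flows can be rearranged within a missing component without changing any observed value. The score counts sparse noise bits, a constant fraction of which fall into cores. Accounting for those bits requires decoding a linear code.

### 3.4 Theoretical Guarantees

A function of $k$ is *negligible* if it is $k^{-\omega(1)}$. We use two assumptions.

**Assumption 3.2 (LPN).** Fix any $\eta\in(0,1/2)$. Let $A\in\mathbb F_2^{2k\times3k}$ be uniform and $e\sim\mathrm{Ber}(\eta)^{3k}$. Every polynomial-size circuit family recovers $e$ from $(A,Ae)$ with only negligible probability.

**Assumption 3.3 (exponential sparse LPN).** For every integer $\lambda\ge2$, there are a constant $d$ and matrices $M_n\in\mathbb F_2^{\lambda n\times n}$, with between $1$ and $d$ ones in each row and column, that have the following property. For every $\eta\in(0,1/2)$ there is $c>0$ such that, for large $n$, circuits of size $2^{cn}$ distinguish $M_ns+e$ from uniform with advantage at most $2^{-cn}$. Here $s$ is uniform and $e\sim\mathrm{Ber}(\eta)^{\lambda n}$.

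Assumption 3.2 is the parity-check form of standard LPN [Blum et al., 1993], with only $3k$ samples. Assumption 3.3 is an exponential version of an assumption of Alekhnovich [2003], of the kind conjectured by Applebaum et al. [2017]. Some assumption is needed, since the exhaustive detector is efficient if $\mathrm P=\mathrm{NP}$. Below, polynomials are in the indicators $\mathbf 1[\breve x_v=\sigma]$, $\sigma\in\Sigma\cup\{*\}$.

**Theorem 3.4.** *Fix $\Delta$, $\Sigma$ and $r$, and let $H$ be any local score.*

*(a) Let $r<r_c$. On an event of probability at least $1-1/m$ over $U$, cluster imputation attains $H^*$ in polynomial time for every record. On this event, $H^*$ equals a fixed polynomial of degree $O(\log m)$, and the conditional law of the missing values under $P\propto e^{-\beta H}$ can be sampled in polynomial time for any fixed $\beta$.*

*(b) For every $r<1$, the reweighted detector errs on any given normal or abnormal record with probability at most $\exp(-cm^{2\gamma-1})$, where $c=c(\Delta,r)>0$.*

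The proof is in Appendix B. Our main theorem, proved in Appendix C, shows that neither $r_c$ nor the exponent $1/2$ can be improved.

**Theorem 3.5.** *Fix $\Delta\ge3$, $r\in(r_c,1)$ and $\varepsilon\in(0,1/2)$. There is a sequence of pairwise local scores with $m\to\infty$ and $|\Sigma|=2^{3\Delta+3}$, together with thresholds $\tau$ and efficiently samplable distributions*
$$P\ \text{ on }\{H=\tau\},\qquad Q\ \text{ on }\{H\ge\tau+m^{1/2-\varepsilon}\},$$
*for which the following hold.*

*(a) The exhaustive detector has no false alarms on $P$ and has recall $1-o(1)$ on $Q$.*

*(b) Under Assumption 3.2, every polynomial-size imputer, given an incomplete record from $P$, returns a completion with $H\ge\tau+m^{1-\varepsilon}$ with probability $1-o(1)$.*

*(c) Under Assumption 3.2, the recall on $Q$ and the false alarm rate on $P$ of every polynomial-size detector differ by $o(1)$. Every polynomial-size scoring circuit has AUROC $1/2+o(1)$.*

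*(d) Unconditionally, there is $c>0$ such that, uniformly over polynomials $\varphi$ of degree at most $m^c$,*
$$|\mathbb E_Q\varphi-\mathbb E_P\varphi|\le o(1)\Big(\sqrt{\mathrm{Var}_P\varphi}+\sqrt{\mathrm{Var}_Q\varphi}\Big).$$

For $1/2<\gamma<1$, take $\varepsilon=1-\gamma$. Part (b) says that every efficient impute-then-detect method flags almost all records from $P$, while the reweighted detector has vanishing error. For $\gamma<1/2$, take $\varepsilon=1/2-\gamma$. Parts (a) and (c) say that the observed values prove the record is not normal, yet no efficient detector can tell. No choice of pseudo-abnormal training samples removes this obstruction.

These distributions obey hard constraints. The next theorem, proved in Appendix E, shows that the threshold for imputation does not depend on such constraints.

**Theorem 3.6.** *Suppose Assumption 3.3 holds, and fix $\Delta\ge3$ and $r\in(r_c,1)$. There are constants $\beta,c>0$, a finite alphabet, and a sequence of pairwise local scores with $m\to\infty$ and thresholds $\tau\ge cm$, such that:*

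*(a) $P\propto e^{-\beta H}$ is efficiently samplable, and $P(H\le\tau)\ge1-2^{-cm}$;*

*(b) given an incomplete record from $P$, any imputer of size at most $2^{cm}$ returns a completion with $H<2\tau$ with probability at most $2^{-cm}$.*

A completion drawn from the true conditional law is distributed as $P$, so it satisfies (a). Hence conditional sampling takes polynomial time below $r_c$ and requires size $2^{\Omega(m)}$ above it, even if an average total variation error of $0.99$ is allowed.

## 4 Conclusion

For local anomaly scores, the computational effect of missing values changes at the rate $1/(\Delta-1)$. Below it, optimal imputation is efficient. Above it, direct detection is strictly more powerful than impute-then-detect, and its own reach ends at margin exponent $1/2$. Apart from Theorem 3.5(d), the lower bounds rest on cryptographic assumptions. They concern worst-case scores and do not say that a particular dataset is hard. The boundary cases $r=r_c$ and $\gamma=1/2$ are not settled here.

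## A Proof for Proposition 3.1

We use the following consequence of Bollobás [1980, 1988]. There is $c_0=c_0(\Delta)>0$ such that, for any fixed lower bound on the girth and all large even $b$, some $\Delta$-regular graph $X$ on $b$ vertices meets the girth bound and has at least $c_0\min(|W|,b-|W|)$ edges leaving every vertex set $W$. Indeed, a random regular graph has this expansion with probability tending to one, and has the required girth with probability bounded away from zero.

**Lemma A.1.** *In a graph with at most $4b$ vertices and maximum degree at most $\Delta$, suppose that separating the disjoint vertex sets $S,S'$ requires deleting at least $ab$ edges. A random vertex set of density $\delta$ contains an $S$–$S'$ path with probability at least $1-e^{-a'b}$, where $a'>0$ depends only on $a,\Delta,\delta$.*

*Proof.* Menger's theorem gives at least $ab$ edge-disjoint paths. There are at most $2\Delta b$ edges, so at least half of these paths have length at most $L=4\Delta/a$. Each vertex lies on at most $\Delta$ paths. We can therefore greedily select at least $ab/(2\Delta(L+1))$ vertex-disjoint short paths. Each is contained in the random set independently, with probability at least $\delta^{L+1}$. ∎

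**The graph.** Choose $r_1\in(r_c,r)$ and an integer $\ell$ with $r_1^\ell(\Delta-1)^{\ell-1}>1$. Write $U=U_1\cup U_2\cup U_3$, where the three sets are independent with densities $r_1,\delta,\delta$ and $1-r=(1-r_1)(1-\delta)^2$.

For a small constant $\alpha=\alpha(\Delta,\ell,d)>0$, greedily select $d\lfloor\alpha b\rfloor$ edges of $X$ at mutual distance greater than $2\ell$. Subdivide each by a new vertex, called a *port*, and split the ports into $d$ equal groups. The result is a cell with $B\le2b$ vertices. We call the vertices of $X$ *original*.

Take one cell for each vertex of $F$. For each edge of $F$, join a previously unused group in each of its two cells by a perfect matching. Ports have degree at most $3\le\Delta$, so (a) holds.

**Step 1: many vertices lie in large components.** Work within one cell. Let $s$ be a constant chosen in Step 2, and take the girth of $X$ larger than $2\ell s+1$. Call a component of $U_1$ *large* if it contains at least $s$ original vertices.

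The ball of radius $\ell s$ around a vertex $v$ of $X$ is a tree, which we root at $v$. Every vertex $u$ at depth at most $\ell(s-1)$ has at least two children. At most one selected edge lies within distance $\ell$ of $u$. Hence the branch through some child contains no selected edge down to $\ell$ levels below $u$. Fix such a branch. Define the offspring of $u$ to be those of its $(\Delta-1)^{\ell-1}$ bottom vertices whose path from $u$, excluding $u$, lies in $U_1$.

This gives the first $s$ generations of a Galton–Watson process. Its offspring law has mean greater than one and does not depend on $s$. Thus $v$ lies in a large component with probability at least some $\sigma>0$ independent of $s$. This event depends only on vertices within distance $2s$ of $v$ in the cell. By the bounded differences inequality, large components contain at least $\sigma b/2$ original vertices, except with probability $e^{-\Omega(b)}$.

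**Step 2: large components merge.** Condition on such a $U_1$. There are at most $b/s$ large components. Consider any division of them into two classes, each containing at least $\sigma b/6$ original vertices. By expansion, separating the classes requires at least $c_0\sigma b/6$ edges. Lemma A.1 shows that $U_2$ joins them except with probability $e^{-a'b}$, where $a'$ does not depend on $s$.

Choose $s$ with $2^{1/s}<e^{a'/2}$. By a union bound, $U_2$ joins the two classes of every such division, except with probability $e^{-a'b/2}$.

In that case, some component of $U_1\cup U_2$ in the cell has at least $\sigma b/6$ original vertices. Otherwise, group the large components according to the component of $U_1\cup U_2$ containing them. Collect groups until they first contain $\sigma b/6$ original vertices. They then contain fewer than $\sigma b/3$, which yields a division that was not joined.

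Set $\theta=\sigma/12$. Let $T_p$ consist of $\lceil\theta B\rceil$ original vertices of such a component, and let it be empty if there is none. This proves (b).

**Step 3: adjacent cores connect.** Condition on $U_1,U_2$, and suppose that adjacent cells have such components, with sets of original vertices $S,S'$. In the union of the two cells, let $W$ contain $S$, avoid $S'$, and have fewer than $ab$ boundary edges, where $a<c_0\sigma/6$.

Expansion forces $W$ to omit fewer than $ab/c_0$ original vertices of the first cell, and to contain fewer than $ab/c_0$ of the second. The matching between the cells extends to $\lfloor\alpha b\rfloor$ disjoint paths of length three with original endpoints. All but $2ab/c_0$ of them cross the boundary of $W$. This is a contradiction if $a$ is a small enough constant.

Lemma A.1 now shows that $U_3$ joins $S$ to $S'$ except with probability $e^{-\Omega(b)}$. Together with Steps 1 and 2, this proves (c). ∎

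## B Proof for Theorem 3.4

(a) Explore the component of a missing vertex. Processing its first $s$ vertices examines at most $(\Delta-1)s+1$ further vertices. If the component has more than $s$ vertices, at least $s$ of those examined are missing. For large $s$, this has probability at most
$$\mathbb P\big[\mathrm{Bin}((\Delta-1)s+1,r)\ge s\big]\le e^{-\Omega(s)}.$$
So all components have size at most $C\log m$ with probability at least $1-1/m$.

The missing vertices of a clique belong to a single component. Given the observed values, $H$ is therefore a constant plus a sum of functions of separate components. Both minimization and conditional sampling reduce to enumerating at most $|\Sigma|^{C\log m}$ assignments per component.

For the polynomial, start with the fully observed terms. For each connected set $S$ of size at most $C\log m$, add its minimum contribution multiplied by the indicator that $S$ is a component of $G[U]$. This summand depends only on $S$ and its neighbors.

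(b) We have $\mathbb E\widehat H=H(x)$. Changing whether one feature is missing changes $\widehat H$ by at most $2^\Delta(1-r)^{-\Delta-1}$. Apply the bounded differences inequality with deviation $m^\gamma/2$. ∎

## C Proof for Theorem 3.5

Arithmetic on bits is over $\mathbb F_2$, and $|\cdot|$ denotes the Hamming weight of a vector. We use the following elementary fact.

**Flow fact.** In a connected graph $(V',E')$ with charges $c_v\in\mathbb F_2$, the equations $\sum_{w\sim v}f_{\{v,w\}}=c_v$ are solvable if and only if $\sum_vc_v=0$. They then have $2^{|E'|-|V'|+1}$ solutions. To see this, assign the edges outside a spanning tree freely and solve from the leaves.

### C.1 One block

Apply Proposition 3.1 with $b=2k$ and $d=4$ to the grid $F=\{0,\dots,2k\}\times\{1,\dots,4k\}$. Call the cells $V_{0j}$ *top cells*. For $1\le i\le2k$ and $1\le j\le4k$, define the *regions*
$$R_i=\bigcup_jV_{ij},\qquad C_{ij}=V_{i-1,j}\cup V_{ij}.$$
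Regions are connected, and each vertex lies in at most three of them. Fix a vertex $o_i\in R_i$.

The feature $x_v$ consists of bits $z_v,a_v,y_v$ and a bit $f^\Omega_{vw}$ for each region $\Omega\ni v$ and each neighbor $w\in\Omega$. We pad it to $3\Delta+3$ bits and impose two kinds of rules.

- **Edge rule at $vw$.** We require $f^\Omega_{vw}=f^\Omega_{wv}$ in each region containing both ends. We also require $a_v=a_w$ if the ends share a cell, and $y_v=y_w$ if they share some $R_i$.
- **Vertex rule at $v$.** Padding bits are zero, as are $a_v,y_v$ in top cells. For each region $\Omega\ni v$,
$$\sum_wf^\Omega_{vw}=\begin{cases}z_v,&\Omega=C_{ij},\\ a_vz_v+y_v\mathbf 1[v=o_i],&\Omega=R_i.\end{cases}\tag{1}$$

A record is *valid* if it obeys all the rules. A *mark* is a vertex of a top cell with $z_v=1$. An edge term of the score equals $1$ if its rule fails and $0$ otherwise. A vertex term equals $1$ if its rule fails. Otherwise it equals $1/(4k)$ at a mark and $0$ elsewhere. Thus invalid records have score at least $1$, and a valid record with mark vector $\mu$ has score $|\mu|/(4k)$.

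In a valid record, the bits $a_v$ in $V_{ij}$ have a common value $A_{ij}$, and the bits $y_v$ in $R_i$ have a common value $y_i$. This defines $A\in\mathbb F_2^{2k\times4k}$ and $y\in\mathbb F_2^{2k}$. Let $e(\mu)_j$ be the parity of the marks in $V_{0j}$. Summing (1) over the regions $C_{ij}$ gives $\sum_{v\in V_{ij}}z_v=e(\mu)_j$ for all $i$. Summing over the regions $R_i$ then gives
$$Ae(\mu)=y.\tag{2}$$

Let $\mathcal V(A,\mu)$ be the set of valid records with given $A$ and $\mu$. Its members are obtained by choosing the other bits $z_v$ with the prescribed cell parities, defining $y$ by (2), and choosing the flows. By the flow fact, it is a nonempty affine space whose size does not depend on $(A,\mu)$. It can be sampled efficiently.

Call $U$, together with its cores, *good* if all edges of $F$ are open and every cell contains an observed vertex. This has probability $1-e^{-\Omega(k)}$. For good $U$, fix vertices $t_{ij}\in T_{ij}$.

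**Lemma C.1.** *Let $U$ be good and $W\supseteq U$. Suppose that $\mu,\mu'$ agree outside the cores, that $A_{ij}=A'_{ij}$ unless $V_{ij}\subseteq W$, and that $Ae(\mu)=A'e(\mu')$. Then uniform elements of $\mathcal V(A,\mu)$ and $\mathcal V(A',\mu')$ have the same law outside $W$.*

*Proof.* Given $x\in\mathcal V(A,\mu)$, replace $\mu$ by $\mu'$ and $A$ by $A'$. For each $j$ with $e(\mu)_j\ne e(\mu')_j$, flip $z$ at $t_{ij}$ for all $i\ge1$.

Consider the resulting changes to the right side of (1) in a region $\Omega$. They sum to zero. In $C_{ij}$ this holds because both cell parities change equally, and in $R_i$ because $Ae(\mu)=A'e(\mu')$. The changes occur only in cores and in cells contained in $W$. All of these lie in one component of $G[W\cap\Omega]$, since the edges of $F$ are open and cells are connected. By the flow fact, adding a flow on that component restores (1). Choose this flow as a fixed function of the changes.

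The resulting map into $\mathcal V(A',\mu')$ alters only features in $W$. It is injective, because the new bits $z$ determine the old ones and hence the added flows. The two sets have equal size, so the map is a bijection. ∎

**Lemma C.2.** *Let $U$ be good, and let $\breve x$ come from a valid record with data $(A,y)$. Then*
$$H^*(\breve x)\ge\min\{|e|:Ae=y\}/(4k).$$

*Proof.* The right side is at most $1$, so invalid completions satisfy the bound. A valid completion has the same $(A,y)$, because every cell has an observed vertex. Its marks satisfy (2), and $|\mu|\ge|e(\mu)|$. ∎

The binary entropy of $0.1$ is less than $0.47$. Hence at most $2^{1.88k}$ vectors in $\mathbb F_2^{4k}$ have weight at most $0.4k$. For independent uniform $A$ and $y$, union bounds give
$$\mathbb P[\exists e\ne0:\ |e|\le0.4k,\ Ae=0]\le2^{-0.12k},\tag{3}$$
$$\mathbb P[\exists e:\ |e|\le0.4k,\ Ae=y]\le2^{-0.12k}.\tag{4}$$

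The next lemma is proved in Appendix D.

**Lemma C.3.** *Suppose Assumption 3.2 holds, and fix $\alpha\in(0,1)$. Let $J\subseteq[4k]$ have $|J|\ge3k$, and let $q$ be an integer with $\alpha k\le q\le k$. Draw $e$ uniformly among vectors of weight $q$ supported in $J$. Draw $A\in\mathbb F_2^{2k\times4k}$ and $u\in\mathbb F_2^{2k}$ uniformly. Circuits of any fixed polynomial size distinguish $(A,Ae)$ from $(A,u)$ with negligible advantage, uniformly in $J$ and $q$.*

### C.2 The distributions

Take $N=k^{\lceil4/\varepsilon\rceil}$ disjoint blocks and add their scores. Then $N\le m\le48k^3N$. Set
$$w=\lfloor kN/10\rfloor,\qquad g=\lceil4km^{1/2-\varepsilon}\rceil,\qquad\tau=w/(4k).$$
Since $N^\varepsilon\ge k^4$,
$$g=o(\sqrt w),\qquad m^{1-\varepsilon}=o(N),\qquad\tau\le N/40.\tag{5}$$

To sample $P$, choose $w$ of the $4kN$ top cells uniformly and mark one uniform vertex in each. Then, independently in each block, draw a uniform $A$ and a uniform element of $\mathcal V(A,\mu)$. Define $Q$ in the same way with $w+g$ marks. The scores are $\tau$ and $\tau+g/(4k)$, as required.

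With probability $1-e^{-\Omega(k)}$, the missing set is good in every block. Fix such a set and its cores for the rest of the proof. All estimates below are uniform in this choice.

Call a mark *deep* if it lies in a core and *shallow* otherwise. Marks are deep independently with probability $\theta'=\lceil\theta B\rceil/B\in[\theta,1/2]$. The number of marks in a block is hypergeometric with mean $(1+o(1))k/10$. By Hoeffding's inequality, the following event $\mathcal T$ has probability $1-e^{-\Omega(k)}$ under both laws:

> Every block has between $k/20$ and $k/5$ marks, at least $\theta k/40$ of which are deep.

**Proof of (a).** Suppose that $\mathcal T$ holds and that the event in (3) occurs in no block. In each block, $e=e(\mu)$ has weight $|\mu|\le0.2k$. Any other solution of $Ae'=Ae$ has $|e'|>0.4k-|e|\ge|e|$. Lemma C.2 gives $H^*(\breve x)=H(x)$, which exceeds $\tau$ under $Q$. Under $P$ we always have $H^*\le\tau$. ∎

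### C.3 Simulation of the observed record

Let $\zeta$ denote the vector of shallow marks. In one block, define a simulator with input $(A,\zeta,u)$ as follows. It solves $Ae'=u$ by Gaussian elimination and sets
$$\mu'=\zeta+\sum_je'_j\mathbf 1_{t_{0j}}.$$
It outputs the observed part of a uniform element of $\mathcal V(A,\mu')$. If there is no solution, it outputs a fixed string.

If $u=Ae(\mu+\zeta)$, then $Ae(\mu')=Ae(\mu)$. Lemma C.1 with $W=U$ shows that the output has exactly the law of the real incomplete block. Define the *ideal* versions of $P$ and $Q$ by using an independent uniform $u$ in every block instead.

*Each real law is computationally indistinguishable from its ideal version.* Condition on $\zeta$ and on the number of deep marks in each block, with values satisfying $\mathcal T$. The vectors $e(\mu+\zeta)$ are then independent across blocks. Each is uniform of a prescribed weight in $[\theta k/40,k]$ on the columns without shallow marks, and there are at least $3k$ such columns. Replace $Ae(\mu+\zeta)$ by a uniform vector one block at a time, hardwiring the conditioned data. By Lemma C.3, the total advantage over the $N$ replacements is negligible.

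*The two ideal laws are close in total variation.* Both are obtained from $\zeta$ by the same randomized map. Given $|\zeta|$, the law of $\zeta$ is the same under $P$ and $Q$. The laws of $|\zeta|$ are $\mathrm{Bin}(w,1-\theta')$ and $\mathrm{Bin}(w+g,1-\theta')$. By unimodality, adding one trial changes a binomial law in total variation by at most its largest point mass. Hence
$$\mathrm{TV}\big(\mathrm{Law}_P(\zeta),\mathrm{Law}_Q(\zeta)\big)=O(g/\sqrt w)=o(1).\tag{6}$$

**Proof of (b).** In an ideal block, $A$ has full row rank except with probability $2^{-2k}$. When it does, the output comes from a valid record with $y=Ae(\zeta)+u$. This vector is uniform and independent of $A$. By (4) and Lemma C.2, every completion of the whole ideal record has score at least $N/10$, except with negligible probability.

A polynomial-size circuit can check whether an imputer has returned a completion with score below $N/10$. So this event also has negligible probability for real records. By (5), $N/10\ge\tau+m^{1-\varepsilon}$ for large $k$. ∎

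**Proof of (c).** The two comparisons above show that every polynomial-size test has advantage $o(1)$ between incomplete records from $P$ and from $Q$.

Given a scoring circuit, consider the test that compares the score of its input with that of an independent incomplete record from $P$, breaking ties at random. It accepts with probability $1/2$ under $P$, and with probability equal to the AUROC under $Q$. ∎

**Proof of (d).** Modify both laws as follows. When $\mathcal T$ holds, replace the marks of each block by $\mu'=\zeta+\sum_j\mathbf 1_{t_{0j}}$ before drawing $A$ and the record. When $\mathcal T$ fails or $U$ is not good, change nothing. By (6), the two modified laws of $\breve x$, averaged over $U$, have total variation distance $\delta=o(1)$.

We claim that the modification preserves the joint law of any set $Z$ of at most $k/25$ observed features. It suffices to check this in one block, given the marks. Let $J$ be the set of columns of $F$ whose cells meet $Z$. Both $e(\mu)$ and $e(\mu')$ have weight at least $k/20>|J|$, so each has a nonzero entry outside $J$. For uniform $A,A'$, the pairs $(A_J,Ae(\mu))$ and $(A'_J,A'e(\mu'))$ are therefore both uniform, where $A_J$ denotes the columns in $J$. Couple them to be equal, and apply Lemma C.1 with $W$ the complement of $Z$. This proves the claim.

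Consequently, a polynomial $\varphi$ of degree at most $k/50=m^{\Omega(1)}$ has the same mean and variance before and after the modification. Couple the modified records $Y_P,Y_Q$ so that they agree outside an event $\mathcal E$ of probability $\delta$. Write $\bar\varphi_P=\varphi(Y_P)-\mathbb E_P\varphi$, and define $\bar\varphi_Q$ similarly. Both have mean zero, so
$$(1-\delta)\,|\mathbb E_Q\varphi-\mathbb E_P\varphi|=\big|\mathbb E[(\bar\varphi_P-\bar\varphi_Q)\mathbf 1_{\mathcal E}]\big|\le\sqrt\delta\,\Big(\sqrt{\mathrm{Var}_P\varphi}+\sqrt{\mathrm{Var}_Q\varphi}\Big).$$
This proves (d). ∎

## D Proof for Lemma C.3

We use the theorem of Goldreich and Levin [1989] in the following form. Suppose that a polynomial-size circuit, given side information about $e$ and an independent uniform vector $\rho$, predicts $\langle\rho,e\rangle$ with inverse-polynomial advantage. Then a polynomial-size circuit recovers $e$ from the side information with inverse-polynomial probability.

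Suppose that, for infinitely many $k$, some $J,q$ admit a distinguisher with inverse-polynomial advantage. Given $(A,Ae)$ and $\rho$, draw a uniform $u$, put $A'=A+u\rho^\top$, and run the distinguisher on $(A',Ae)$. The matrix $A'$ is uniform and independent of $(u,\rho,e)$, and
$$Ae=A'e+\langle\rho,e\rangle u.$$
Since $e\ne0$, the bit $\langle\rho,e\rangle$ is uniform and independent of $e$. The distinguisher thus receives the first distribution of the lemma when this bit is $0$, and the second when it is $1$. It predicts the bit with inverse-polynomial advantage, so $e$ can be recovered from $(A,Ae)$ with inverse-polynomial probability.

Now take an instance $(A_0,A_0e_0)$ of Assumption 3.2 with $\eta=\alpha/4$. Place $A_0$ in $3k$ columns of $J$, and fill the other columns of $A$ uniformly. We have $\eta\le q/|J|\le1/3$. By adding known independent noise to $e_0$, extended by zeros, we obtain a vector $e$ that is i.i.d. $\mathrm{Ber}(q/|J|)$ on $J$ and zero elsewhere, and we can compute $Ae$.

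Since $q$ is a mode of $|e|$, the event $|e|=q$ has probability at least $1/(4k+1)$. Conditioned on it, $e$ has the law in the lemma. We therefore recover $e$, and hence $e_0$, with inverse-polynomial probability. This contradicts Assumption 3.2. ∎

## E Proof for Theorem 3.6

**Constants.** Put $\lambda=\lceil16/(1-r)\rceil$ and $\nu=(1-r)\lambda n\ge16n$. Take $d$ and $M=M_n$ from Assumption 3.3. Let $F$ be the bipartite graph joining equation $i$ to variable $j$ when $M_{ij}=1$. Take $\theta$ from Proposition 3.1, and set
$$\eta=\tfrac12\Big(1-e^{-\theta(1-r)/(40d\Delta)}\Big).$$
Let $c_1\le1$ be the constant that Assumption 3.3 gives for this $\eta$, and put $\delta=c_1/(2d)$. None of these constants depends on the cell size. Finally, choose a constant $b$ so large that each edge of $F$ fails to be open with probability at most $\delta/(2\lambda d)$. The resulting graph has $m=\Theta(n)$ vertices.

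**The model.** Let the region $\Omega_i$ consist of the cell $V_i$ of equation $i$ and the cells of its variables. Fix $o_i\in V_i$. Each feature holds a bit $z_v$ and flow bits as in Appendix C, with any padding bits unconstrained. Region $\Omega_i$ has the linear *checks*
$$f^{\Omega_i}_{vw}+f^{\Omega_i}_{wv}\quad\text{at each of its edges},$$
$$\sum_wf^{\Omega_i}_{vw}+z_v\mathbf 1[v\notin V_i\text{ or }v=o_i]\quad\text{at each of its vertices}.$$
There are at most $2d\Delta B$ checks per region. Let $Lx$ be the vector of all checks, and put $H(x)=|Lx|/d$. Each vertex lies in at most $d$ regions, so $H$ is a pairwise local score.

Write $s(x)_j=\sum_{v\in V_j}z_v$ for a variable $j$, and $y_i=z_{o_i}$ for an equation $i$. The checks of $\Omega_i$ sum to
$$y_i+(Ms(x))_i.\tag{7}$$

The linear map $x\mapsto(Lx,s(x))$ is onto. Indeed, choose shares with the desired parities $s$, and choose each $y_i$ so that (7) has the desired value. Absorb each prescribed edge check into the charge at one endpoint, and apply the flow fact.

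Set
$$\kappa=\frac{1-r}{80d\Delta B},\qquad\beta=d\ln\frac{1-\kappa}{\kappa},\qquad\tau=\frac{\nu}{20d}.$$
Under $P\propto e^{-\beta H}$, the entries of $\xi=Lx$ are i.i.d. $\mathrm{Ber}(\kappa)$, and $s=s(x)$ is independent and uniform. Given both, $x$ is uniform on an affine space. So $P$ is efficiently samplable. Since $\mathbb E|\xi|\le\nu/40$, a Chernoff bound gives $P(H>\tau)\le e^{-\Omega(n)}$. This proves (a).

**The mask.** Call an equation *good* if all its edges in $F$ are open. Call a variable *exposed* if it occurs in an equation that is not good. Let $O$ be the set of good equations $i$ with $o_i$ observed.

The expected number of equations that are not good is at most $\delta n/2$, and changing one cell changes this number by at most $d$. Thus it is at most $\delta n$, except with probability $e^{-\Omega(n)}$. Similarly, at least $3\nu/4$ of the vertices $o_i$ are observed. On these events at most $c_1n/2$ variables are exposed, and $|O|\ge\nu/2\ge8n$. Fix such a missing set with its cores, and choose a vertex $t_p$ in every nonempty core.

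For a good equation $i$, call the vertex checks of $\Omega_i$ at vertices of $T_i$ *deep*. Under $P$, their sums are independent across good equations, with law $\mathrm{Ber}(\eta')$, where
$$\eta'=\tfrac12\big(1-(1-2\kappa)^{\lceil\theta B\rceil}\big)\in[\eta,1/2).$$

**The reduction.** Suppose that an imputer of size at most $2^{c_1n/2}$ finds a completion with $H<2\tau$ with probability $\pi$ for this mask. We are given a vector $u$ that is either uniform or equal to $Ms+e$. By adding independent noise, we may take the noise rate of $e$ to be $\eta'$. Consider the following test.

1. Draw $s'$ uniformly on the exposed variables, and set it to zero elsewhere.
2. Draw all non-deep entries of a check vector $\xi'$ independently from $\mathrm{Ber}(\kappa)$. For each good $i$, set the deep entry at $t_i$ to $u_i+(Ms')_i$, and set the other deep entries to zero.
3. Draw $x'$ uniformly subject to $Lx'=\xi'$ and $s(x')=s'$. Run the imputer on its observed part, and accept if it returns a completion with $H<2\tau$.

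First suppose that $u=Ms+e$. Couple the experiment with a record $x\sim P$ that has $s(x)=s$, the same non-deep checks as $\xi'$, and deep checks summing to $e_i$ for each good $i$. With probability at least $2^{-c_1n/2}$, independently of $x$, the vector $s'$ agrees with $s$ on all exposed variables.

On that event, we claim that some vector supported on the missing features has image $(\xi+\xi',s+s')$ under $(L,s(\cdot))$. Set its bit $z_{t_j}$ to $1$ for every $j$ with $s_j\ne s'_j$. Such variables occur only in good equations, so the other regions need no flow. In a good region $\Omega_i$, the charges that the flow must supply lie in cores, and their sum is
$$(M(s+s'))_i+e_i+u_i+(Ms')_i=0.$$
These cores lie in one component of $G[U\cap\Omega_i]$. The flow fact proves the claim.

Translation by this vector maps the affine space of $x$ onto that of $x'$ and preserves all observed features. Hence the imputer receives a correctly distributed input, and the test accepts with probability at least $2^{-c_1n/2}\pi$.

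Now suppose that $u$ is uniform. By (7), for good $i$ the bit $y_i$ of $x'$ equals $u_i$ plus the sum of the non-deep checks of $\Omega_i$. So the observed vector $y_O$ is uniform. A completion $\hat x$ with $H(\hat x)<2\tau$ has fewer than $\nu/10\le|O|/5$ nonzero checks. By (7), $Ms(\hat x)$ then agrees with $y$ on more than four fifths of $O$. Hoeffding's inequality and a union bound over $s(\hat x)$ show that such a completion exists with probability at most
$$2^ne^{-0.18|O|}\le2^{-n}.$$

For large $n$, the test has size at most $2^{c_1n}$, and its random choices can be fixed by averaging. Assumption 3.3 gives
$$2^{-c_1n/2}\pi-2^{-n}\le2^{-c_1n},$$
so $\pi\le2^{1-c_1n/2}$. Averaging over the mask and choosing $c>0$ small enough proves (b). ∎
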